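\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}_d}

\title{\textsc{Optimal Limits of Variance-Based Anti-concentration for Gaussian Suprema on Arbitrary Index Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U$ be a compact set that spans $\R^d$, $d \geq 3$, and let $Z = \max_{u \in U} \langle u, X\rangle$. For every such $U$ and every $\varepsilon \in (0,1]$ we construct a centered Gaussian vector $X$ for which $Z$ falls into an interval of length $\varepsilon \sqrt{\Var(Z)}$ with probability at least $c \min\{\sqrt{\varepsilon}, \varepsilon \log d\}$. Thus, on no high-dimensional index set does the variance of the supremum determine its concentration function, up to dimension-free constants, for all covariances. The bound has the optimal order for all $\varepsilon$ and $d$: the first term is attained by the Euclidean ball and the second by the cross-polytope. An index set can attain the logarithmic rate only if its symmetric convex hull projects onto an approximate cross-polytope of polynomial dimension. We also show that on every index set some covariance makes $\Var(Z)$ at most $C \log\log d/ (\log d)^2$ times the largest marginal variance, and that this rate is optimal.
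\end{abstract}

\section{Introduction}\label{sec:intro}
The supremum $Z$ of a Gaussian process fluctuates no more than the most variable marginal of the process, and often much less. How much of its mass can gather in a short interval is measured by L\'evy's \emph{concentration function}
\begin{align*}
Q(Z, \alpha) := \sup_{t \in \R} \P\{t \leq Z \leq t + \alpha\}, \quad \alpha > 0.
\end{align*}
Upper bounds on $Q$ turn couplings into bounds on the Kolmogorov distance. They are therefore a basic ingredient of high-dimensional central limit theorems and of bootstrap theory~\citep{CCK14, CCK15, DZ20}.

The standard bounds deteriorate as the smallest marginal variance tends to zero. To cover index sets such as balls, cross-polytopes, and cones, \citet{G23} proposed to calibrate the concentration function by the variance of the supremum itself. Theorem~2 of that paper states an inequality for $Z = \sup_{u} |X_u|$ and centered Gaussian processes which implies
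\begin{align}\label{eq:claim}
Q\big(Z, \varepsilon \sqrt{\Var(Z)}\big) \leq \sqrt{12}\, \varepsilon, \quad \varepsilon > 0.
\end{align}
\citet{V26} observed that~\eqref{eq:claim} is false in this generality. For the largest absolute coordinate of a centered Gaussian vector in $\R^d$, the best constant has order $\log d$.

This settles the matter for one index set, the cross-polytope, by an example that exploits the flat faces of the cube. In applications the statistician chooses the index set, while the covariance is unknown. It is thus natural to ask whether a better choice of the index set restores~\eqref{eq:claim} for all covariances, perhaps with a larger constant, and if not, how close one can come.

We answer both questions up to absolute constants. On every compact index set that spans $\R^d$ and for every $\varepsilon \leq 1$, some covariance makes the left side of~\eqref{eq:claim} at least $c\min\{\sqrt{\varepsilon}, \varepsilon \log d\}$. The three examples named above turn out to be extremal. The ball and the cross-polytope are the best index sets, for large and small $\varepsilon$ respectively, and the double cone is the worst symmetric one (Sections~\ref{sec:main} and~\ref{sec:proof}). We compare these results with earlier work and show that, in the worst case over covariances, the variance of the supremum controls its density no better than the largest marginal variance does (Section~\ref{sec:lit}). Finally, we determine how small the ratio of these two variances can be made on an arbitrary index set. The answer is $\log\log d/(\log d)^2$ (Section~\ref{sec:var}).

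\section{Lower bounds on the concentration function for arbitrary index sets}\label{sec:main}
Throughout, $d \geq 3$, and $c, C > 0$ are absolute constants that may change from line to line. We write $a \asymp b$ if $cb \leq a \leq Cb$. The letter $g$ denotes a standard normal variable, with density $\phi$, and $G$ a standard normal vector. Unless specified otherwise, they are independent of everything else. The Euclidean norm is $|\cdot|$, and $B_p^d$ is the unit ball of $\ell_p^d$.

An \emph{index set of dimension $d$} is a compact set $U$ that spans $\R^d$. We put
\begin{align*}
h(x) = \max_{u \in U} \langle u, x\rangle, \qquad \|x\| = \max_{u \in U} |\langle u, x\rangle| = h(x) \vee h(-x).
\end{align*}
Then $\|\cdot\|$ is a norm, $h$ is positively homogeneous, and $|h(x) - h(y)| \leq \|x - y\|$. We call $U$ \emph{symmetric} if $U = -U$. In this case $h = \|\cdot\|$, and every norm arises in this way.

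Let $\G$ be the class of centered Gaussian vectors in $\R^d$ that are not almost surely zero. Each $X \in \G$ defines a process $X_u = \langle u, X\rangle$ with supremum $h(X)$. We write
\begin{align*}
\sigma^2(X) = \Var(h(X)), \qquad \bar\sigma^2(X) = \max_{u \in U} \Var(X_u), \qquad \mu^2(X) = \E\|X\|^2.
\end{align*}
We have $0 < \sigma(X) \leq \bar\sigma(X) \leq \mu(X)$, where the middle inequality is the Gaussian Poincar\'e inequality. The best bound of the form~\eqref{eq:claim} on $U$, and the best constant in a linear bound, are
\begin{align*}
\omega_U(\varepsilon) = \sup_{X \in \G} Q\big(h(X), \varepsilon\, \sigma(X)\big), \qquad R(U) = \sup_{\varepsilon > 0} \frac{\omega_U(\varepsilon)}{\varepsilon}.
\end{align*}

We need one geometric parameter. Let $r = \lfloor d^{1/100} \rfloor$, and let $D(U)$ be the least $D$ for which there are $x_1, \ldots, x_r \in \R^d$ with
\begin{align}\label{eq:D}
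\|a\|_\infty \leq \Big\| \sum_{i=1}^r a_i x_i \Big\| \leq D \|a\|_\infty \quad \text{for all } a \in \R^r.
\end{align}
An Auerbach basis of any $r$-dimensional subspace shows that $1 \leq D(U) \leq r$. We set
\begin{align*}
\kappa(U) = D(U) \log d, \qquad \text{so that} \qquad \log d \leq \kappa(U) \leq d^{1/100} \log d.
\end{align*}
We have not optimized the exponent $1/100$.

\begin{theorem}\label{thm:main}
For every index set $U$ of dimension $d$ and every $\varepsilon \in (0,1]$,
\begin{align*}
\omega_U(\varepsilon) \geq c \min\big\{\sqrt{\varepsilon},\ \varepsilon\, \kappa(U)\big\} \geq c \min\big\{\sqrt{\varepsilon},\ \varepsilon \log d\big\}.
\end{align*}
In particular, $R(U) \geq c\, D(U) \log d$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. From Sections~\ref{sec:main}--\ref{sec:var} it uses only the definitions and two elementary facts:
\begin{align}
Q(Z, \alpha) &\geq \tfrac12 \min\{1, \alpha/\beta\}\, Q(Z, \beta) && \text{for all } \alpha, \beta > 0, \label{eq:cover}\\
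\sigma(gv) &\geq \tfrac25 \|v\| && \text{for all } v \neq 0. \label{eq:rankone}
\end{align}
The first follows by covering an interval of length $\beta$ with $\lceil \beta/\alpha\rceil$ intervals of length $\alpha$. For the second, we may assume $h(v) = \|v\|$. Conditioning on the sign of $g$ then gives $\sigma^2(gv) \geq \frac12 (1 - 2/\pi) \|v\|^2$.

\begin{remark}\label{rem:pd}
Singular covariances play no role. Replacing $X$ by $X + \eta G$, letting $\eta \downarrow 0$, and doubling the interval shows that the restriction to positive definite covariances changes $\omega_U(\varepsilon)$ by at most a factor of two. The covariance that we construct depends on $U$ and $\varepsilon$. Theorem~\ref{thm:main} does not exclude~\eqref{eq:claim} for particular covariances.
\end{remark}

Next, we compute $\omega_U$ for the ball, the cross-polytope, and the double cone
\begin{align*}
\mathcal{C}^d = \mathrm{conv}\big(\{\pm e_1\} \cup (\{0\} \times B_2^{d-1})\big).
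\end{align*}
The associated norms are $|x|$, $\|x\|_\infty$, and $|x_1| \vee |(x_2, \ldots, x_d)|$. The statement on the cross-polytope is in substance due to \citet[Proposition~5 and Remark~1]{V26}.

\begin{theorem}\label{thm:three}
For all $\varepsilon \in (0,1]$,
\begin{align*}
\omega_{B_2^d}(\varepsilon) \asymp \min\{\sqrt\varepsilon, \varepsilon d^{1/4}\}, \qquad \omega_{B_1^d}(\varepsilon) \asymp \min\{1, \varepsilon \log d\}, \qquad \omega_{\mathcal{C}^d}(\varepsilon) \asymp \min\{1, \varepsilon \sqrt d\}.
\end{align*}
Moreover, $\omega_U(\varepsilon) \leq (1 + \sqrt{2d})\,\varepsilon$ for every symmetric index set of dimension $d$.
\end{theorem}

The upper bounds come from the following lemma.

\begin{lemma}\label{lem:density}
Let $U$ be symmetric, $X \in \G$, $Z = \|X\|$, and $\bar\sigma = \bar\sigma(X)$. Then $Z$ has a density $f_Z$, and for all $t > 0$:
\begin{enumerate}
\item[(i)] $f_Z(t) \leq (1 + \sqrt{2d})/(t \vee \bar\sigma)$.
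\item[(ii)] If $U = B_1^d$, then $f_Z(t) \leq 4 \log(2d)/(t \vee \bar\sigma)$.
\item[(iii)] If $U = B_2^d$, then $f_Z(t) \leq C d^{1/4}/\bar\sigma$, and $Q(Z, \varepsilon\, \sigma(X)) \leq C \sqrt\varepsilon$ for $\varepsilon \in (0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $F$ be the distribution function of $Z$, and note that $F(0) = 0$.

(i) Write $X = AG$ with $G$ standard normal in $\R^d$, in such a way that $X_{u_0} = \bar\sigma G_1$ for some $u_0 \in U$. With $\phi_d$ the density of $G$, we have $F(t) = \int_{\{\|Ax\| \leq 1\}} t^d \phi_d(tx)\, dx$. Differentiation gives
\begin{align*}
t f_Z(t) = \E\big[(d - |G|^2) \mathbf{1}\{Z \leq t\}\big] &\leq \E\Big[\Big(1 + \Big|\sum_{i \geq 2} (1 - G_i^2)\Big|\Big) \mathbf{1}\{\bar\sigma |G_1| \leq t\}\Big] \\
&\leq (1 + \sqrt{2d}) \min\{1, t/\bar\sigma\}.
\end{align*}

(ii) This is Proposition~5 of \citet{V26}.

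(iii) Write $Z^2 = \sum_i \lambda_i G_i^2$ with $\bar\sigma^2 = \lambda_1 \geq \cdots \geq \lambda_d \geq 0$. For $j = 1,2$ put $\Lambda_j^2 = \sum_{i \geq j} \lambda_i^2$ and $\mu_j^2 = \sum_{i \geq j} \lambda_i$. We use two known facts. The function $F$ is log-concave, because Gaussian measures are log-concave. And if $\Lambda_2 > 0$, the density of $Z^2$ is at most $C (\Lambda_1 \Lambda_2)^{-1/2}$ \citep[Theorem~2.6]{GNSU19}.

Suppose that $t \leq 8\mu_2$. Since $\mu_2^2 \leq \sqrt d\, \Lambda_2$ and $\Lambda_1 \geq \bar\sigma^2$, we get $f_Z(t) \leq Ct (\Lambda_1\Lambda_2)^{-1/2} \leq C d^{1/4}/\bar\sigma$. If $t > 8\mu_2$, then Markov's inequality for $\sum_{i \geq 2} \lambda_i G_i^2$ gives
\begin{align*}
F(t/2) \geq \tfrac34 \P\{\bar\sigma |G_1| \leq t/4\} \geq \tfrac{3}{16} \P\{\bar\sigma |G_1| \leq t\} \geq \tfrac{3}{16} F(t).
\end{align*}
By log-concavity, $f_Z(t) \leq 2\log(16/3) F(t)/t \leq C/\bar\sigma$. This proves the density bound.

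For the second claim, we first note that $Q(Z^2, \varepsilon \Lambda_1) \leq C\sqrt\varepsilon$. If $\Lambda_2 \geq \Lambda_1/2$, this follows from the bound on the density of $Z^2$. Otherwise $\lambda_1 \geq \Lambda_1/2$, and conditioning on $G_2, \ldots, G_d$ gives $Q(Z^2, \varepsilon\Lambda_1) \leq Q(G_1^2, 2\varepsilon) \leq C\sqrt\varepsilon$.

Put $\alpha = \varepsilon\,\sigma(X) \leq \mu_1$. Since $|Z - \mu_1| \leq |Z^2 - \mu_1^2|/\mu_1$, we have $\sigma(X) \leq \sqrt2 \Lambda_1/\mu_1$. For $0 \leq t \leq 2\mu_1$ it follows that $(t + \alpha)^2 - t^2 \leq 5\alpha\mu_1 \leq 8 \varepsilon \Lambda_1$, and so $F(t + \alpha) - F(t) \leq C\sqrt\varepsilon$. For $t > 2\mu_1$, log-concavity and $F(2\mu_1) \geq 3/4$ give
\begin{align*}
F(t + \alpha) - F(t) \leq \frac{F(t+\alpha)}{F(t)} - 1 \leq \frac{F(2\mu_1 + \alpha)}{F(2\mu_1)} - 1 \leq C\sqrt\varepsilon. \tag*{\qedhere}
\end{align*}
\end{proof}

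\begin{proof}[Proof of Theorem~\ref{thm:three}]
All upper bounds follow from Lemma~\ref{lem:density} and $\sigma(X) \leq \bar\sigma(X)$. For the lower bound on the ball, apply Proposition~\ref{prop:generic} (Section~\ref{sec:details}) to $Y = G$, for which $\sigma(Y)/\mu(Y) \leq d^{-1/2}$.

For the other two sets, let $Y$ be the multiple of $(0, G_2, \ldots, G_d)$ with $\E\|Y\| = 1$. Then $\mu(Y) \leq C$ and $\sigma(Y) \leq C/k$, where $k = \sqrt d$ for the cone and $k = \log d$ for the cross-polytope. The latter holds because $\max_{i \geq 2} |G_i|$ has mean at least $c\sqrt{\log d}$ and variance at most $C/\log d$ \citep[e.g.,][]{C14}. In both cases $\|Y + se_1\| = \|Y\| \vee |s|$, so
\begin{align}\label{eq:flat}
\big| \|Y + se_1\| - 1 \big| \leq \big| \|Y\| - 1 \big| + (|s| - 1)_+, \quad s \in \R.
\end{align}
Lemma~\ref{lem:spike} (Section~\ref{sec:details}) with $V = e_1$, $m = a = p = 1$, and $w = C/k$ gives $\omega_U(\varepsilon) \geq c\min\{1, \varepsilon k\}$.
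\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:three} together identify the best and the worst case.

\begin{corollary}\label{cor:minimax}
For all $\varepsilon \in (0,1]$, with $U$ ranging over index sets of dimension $d$,
\begin{align*}
\inf_{U} \omega_U(\varepsilon) \asymp \min\{\sqrt\varepsilon, \varepsilon \log d\}, \qquad \sup_{U = -U} \omega_U(\varepsilon) \asymp \min\{1, \varepsilon\sqrt d\}.
\end{align*}
\end{corollary}

The factor $D(U)$ in Theorem~\ref{thm:main} constrains the index sets that attain the logarithmic rate.

\begin{corollary}\label{cor:rigid}
If $U$ has dimension $d$ and $R(U) \leq K \log d$, then there is a linear map $A : \R^d \to \R^r$, $r = \lfloor d^{1/100}\rfloor$, such that
\begin{align*}
B_1^r \subseteq A\, \mathrm{conv}(U \cup -U) \subseteq CK B_1^r.
\end{align*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
By Theorem~\ref{thm:main}, \eqref{eq:D} holds with $D = CK$. Put $Au = (\langle u, x_i\rangle)_{i \leq r}$. Then~\eqref{eq:D} compares the support functions of the three sets.
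\end{proof}

\begin{corollary}\label{cor:infinite}
In every infinite-dimensional real normed space and for every $\varepsilon \in (0,1]$, there is a nonzero centered Gaussian vector $X$ of finite rank with $Q\big(\|X\|, \varepsilon \sqrt{\Var\|X\|}\big) \geq c\sqrt\varepsilon$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Apply Theorem~\ref{thm:main} to the dual unit ball of a subspace whose dimension $d$ satisfies $\log d \geq \varepsilon^{-1/2}$.
\end{proof}

\section{Comparison with results from the literature}\label{sec:lit}
The derivation of~\eqref{eq:claim} in \citet{G23} rests on Lemma~7 of that paper, according to which sums of $s$-concave functions with $s < 0$ are $s$-concave. This fails, since an $s$-concave function is unimodal and the sum of two well-separated normal densities is not. The lower bound on the concentration function in that paper does not depend on the lemma.

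It is classical that Gaussian seminorms in infinite dimensions can have atoms \citep{HSD79}, and that specially constructed norms can have unbounded densities \citep{RT86}. Sharp density bounds are known for the squared Euclidean norm \citep{GNSU19} and for the maximum norm \citep{V26}. These examples and bounds concern particular norms. Theorem~\ref{thm:main} applies to all of them, and shows that the loss of $\log d$ found by \citet{V26} is the smallest possible.

The closest result for arbitrary norms is Theorem~1.5 of \citet{PV18}. It implies that for every symmetric $U$ there is $Y \in \G$ with $\sigma(Y)/\mu(Y) \leq C/\log d$. Combined with Proposition~\ref{prop:generic} below, this yields only $R(U) \geq c\sqrt{\log d}$. To reach $\log d$, we also have to find a long segment along which the norm of a shifted copy of $Y$ is nearly constant. The proof that such segments exist in every normed space is the main new step.

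Finally, we compare the two variances $\sigma^2(X)$ and $\bar\sigma^2(X)$ as calibrations. Let $M(Z) = \sup_{\alpha > 0} Q(Z, \alpha)/\alpha$, which is the essential supremum of the density of $Z$ if there is one, and infinite otherwise. By definition, $R(U) = \sup_X \sigma(X) M(h(X))$. For a given covariance, $\sigma(X)$ may be far smaller than $\bar\sigma(X)$. In the worst case this makes no difference.

\begin{proposition}\label{prop:equiv}
For every index set $U$,
\begin{align*}
\tfrac25 \sup_{X \in \G} \bar\sigma(X) M(h(X)) \leq R(U) \leq \sup_{X \in \G} \bar\sigma(X) M(h(X)).
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Only the first inequality needs proof. Let $u_0$ maximize $\Var(X_u)$, and put $g = X_{u_0}/\bar\sigma(X)$ and $v = \E[gX]$. Then $X = Y + gv$ with $Y$ independent of $g$, and $\|v\| \geq \langle u_0, v\rangle = \bar\sigma(X)$. For $\tau \geq 1$ let $X^\tau = Y + \tau g v$. The density of $\tau g$ is everywhere at least $\phi/\tau$, so $M(h(X^\tau)) \geq M(h(X))/\tau$. By~\eqref{eq:rankone}, $\sigma(X^\tau) \geq \frac25 \tau \bar\sigma(X) - (\E\|Y\|^2)^{1/2}$. Multiply these bounds and let $\tau \to \infty$.
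\end{proof}

\section{Upper and lower bounds on the smallest variance of the supremum}\label{sec:var}
Proposition~1 of \citet{G23}, which extends Theorem~1.8 of \citet{DEZ15}, bounds the variance of the supremum from below in terms of its mean and the \emph{smallest} marginal variance. For the maximum of $d$ centered variables with unit variances, it gives a variance of at least $c/\log d$. We now determine what is possible in terms of the \emph{largest} marginal variance. Define
\begin{align*}
\nu(U) = \inf_{X \in \G} \frac{\sigma^2(X)}{\bar\sigma^2(X)}.
\end{align*}
By continuity, the infimum may be restricted to positive definite covariances.

\begin{theorem}\label{thm:var}
For every index set $U$ of dimension $d$, with $\kappa = \kappa(U)$,
\begin{align}\label{eq:var}
\nu(U) \leq \frac{C\log(2\kappa)}{\kappa^2} \leq \frac{C \log\log d}{(\log d)^2} \qquad \text{and} \qquad \inf_{X \in \G} \frac{\sigma(X)}{\mu(X)} \leq \frac{C}{\kappa}.
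\end{align}
If $U$ is symmetric, then $\nu(U) \geq c (\log d)/d$. Moreover,
\begin{align*}
\nu(B_1^d) \asymp \frac{\log\log d}{(\log d)^2}, \qquad \nu(B_2^d) \asymp \frac{1}{\sqrt d}, \qquad \nu(\mathcal{C}^d) \asymp \frac{\log d}{d}.
\end{align*}
\end{theorem}

\begin{remark}
Thus, after a linear change of variables, every norm is superconcentrated relative to its Lipschitz constant, at a faster rate than the maximum of independent standard normal variables \citep[cf.][]{C14}. The rate $1/\log d$ was known for norms with additional coordinate structure (\citealp{T18}; \citealp[Proposition~2.3]{PV18}). The second bound in~\eqref{eq:var} improves the bound on $\sigma/\mu$ of \citet{PV18} by the factor $D(U)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We repeatedly use that, by the Cauchy--Schwarz inequality,
\begin{align}\label{eq:tail}
\E\big[g^2 \mathbf{1}\{|g| > b\}\big] \leq \sqrt3\, e^{-b^2/4}, \quad b > 0.
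\end{align}

\emph{Proof of~\eqref{eq:var}.} The function $x \mapsto \log(2x)/x^2$ decreases on $[1, \infty)$, so it suffices to prove the bounds in terms of $\kappa$. Apply Proposition~\ref{prop:dichotomy} (Section~\ref{sec:details}). In case (A), the second bound is immediate and the first follows from Proposition~\ref{prop:generic}.

In case (B), let $Y$, $V$, and $\ell_s$ be as given there. By the Jensen and Cauchy--Schwarz inequalities,
\begin{align*}
c\kappa \leq \E\|V\| \leq \E\|Y + V\| = \E\big[\|Y\|\, \ell_1(Y)\big] \leq \sqrt2\, \mu(Y).
\end{align*}
Since $\sigma(Y) = 1$, this gives the second bound.

For the first, put $m = \E h(Y)$ and $\psi(s) = \E (h(Y + sV) - m)^2$. Gaussian concentration gives $\E(h(Y) - m)^4 \leq C\bar\sigma^4(Y)$. Hence, for $|s| \leq 1$,
\begin{align*}
\psi(s) = 1 + \E\big[(h(Y) - m)^2 (\ell_s(Y) - 1)\big] \leq 1 + C\kappa^{-2} \bar\sigma^2(Y).
\end{align*}
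For all $s$ we have $\psi(s) \leq 2 + 2s^2\, \E\|V\|^2$.

Let $b^2 = 8\log(2\kappa)$. For fixed $v$ put $X^v = Y + gv/b \in \G$, and let $S$ be the average of $\bar\sigma^2(X^v)$ over $v$ drawn from the law of $V$. Then
\begin{align*}
S \geq \bar\sigma^2(Y) \qquad \text{and} \qquad S \geq b^{-2}\, \E\|V\|^2 \geq c\kappa^2/b^2.
\end{align*}
Average the inequality $\nu(U) \bar\sigma^2(X^v) \leq \E(h(X^v) - m)^2$ over $v$. Using~\eqref{eq:tail}, we obtain
\begin{align*}
\nu(U) S \leq \E\psi(g/b) \leq 2 + C\kappa^{-2} S + 2S\, \E\big[g^2 \mathbf{1}\{|g| > b\}\big] \leq 2 + C\kappa^{-2} S.
\end{align*}
Division by $S$ gives $\nu(U) \leq Cb^2/\kappa^2$.

\emph{Upper bounds for the three sets.} The cross-polytope is covered by~\eqref{eq:var}, and the ball by Proposition~\ref{prop:generic} with $Y = G$. For the cone, take $Y$ as in~\eqref{eq:flat} and $X = Y + g e_1/b$ with $b^2 = 4\log d$. Then $\bar\sigma(X) \geq 1/b$, while $\sigma^2(X) \leq C/d$ by~\eqref{eq:flat} and~\eqref{eq:tail}.

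\emph{Lower bounds.} Let $U$ be symmetric and $\bar\sigma(X) = 1$. Write $Z = \|X\|$, $m = \E Z$, and $\sigma = \sigma(X)$. By Chebyshev's inequality, the interval $[m - 2\sigma, m + 2\sigma]$ has probability at least $3/4$. For the ball, Lemma~\ref{lem:density}(iii) then gives $\sigma \geq c d^{-1/4}$.

Now suppose that $f_Z(t) \leq k/t$ for all $t > 0$ and some $k \geq 2$. Either $\sigma \geq m/4$, or the above interval lies in $[m/2, \infty)$ and $3/4 \leq 8\sigma k/m$. In both cases $\sigma \geq cm/k$, as in \citet[Proposition~6]{V26}. Since $Z$ dominates a standard normal variable, we also have
\begin{align*}
\sigma^2 \geq \P\{Z \geq m + 1\} \geq \phi(m + 2) \geq c e^{-m^2}.
\end{align*}
Use the first bound if $m^2 \geq \log k$ and the second otherwise. This yields $\sigma^2 \geq c(\log k)/k^2$. By Lemma~\ref{lem:density}, we may take $k = 1 + \sqrt{2d}$ in general and $k = 4\log(2d)$ for the cross-polytope.
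\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Heuristics}
We look for Gaussian vectors of the form $X = Y + \tau g v$. For large $\tau$, the standard deviation of $h(X)$ has order $\tau\|v\|$. Suppose that, for $0 \leq s \leq 1$, the variable $h(Y + sv)$ stays within $w$ of a constant that does not depend on $s$. Then $h(X)$ puts mass of order $1/\tau$ on an interval of length of order $w$, and so $R(U) \geq c\|v\|/w$. We thus need a well-concentrated $Y$ and a long vector $v$ along which $h$ is nearly flat.

A general norm offers no obvious candidate for $v$, so we choose it at random. If the shift $V$ is \emph{statistically undetectable}, meaning that $Y + sV$ has nearly the same law as $Y$, then $h(Y + sV)$ is concentrated around the same value as $h(Y)$. This requires no information on the curvature of $h$. Among polynomially many orthonormal directions one can hide a sparse signal whose entries have size $\sqrt{\log d}$. We show that, unless $h$ is already very well concentrated, one can arrange that $h(Y)$ fluctuates by $1/\sqrt{\log d}$ while polynomially many orthonormal directions have norm at least one. The two gains multiply to $\log d$. The signal has many nonzero entries, and this provides the further factor $D(U)$.

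\subsection{Details}\label{sec:details}
The proof consists of three propositions. We first make the above reduction precise.

\begin{lemma}\label{lem:spike}
Let $Y \in \G$, and let $V$ be a random vector independent of $Y$. Suppose that $m \in \R$ and $a, p, w > 0$ satisfy
\begin{align*}
\P\{\|V\| \geq a\} \geq p \qquad \text{and} \qquad \E|h(Y + sV) - m| \leq w \quad \text{for all } s \in [0,1].
\end{align*}
Then, for all $\varepsilon > 0$,
\begin{align*}
\omega_U(\varepsilon) \geq c \min\Big\{1,\ \frac{a}{\mu(Y)},\ \frac{\varepsilon a p}{w}\Big\}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Averaging over the event $\{\|V\| \geq a\}$, we find $v$ with $\|v\| \geq a$ and $\int_0^1 \E|h(Y + sv) - m|\, ds \leq w/p$. Put $\tau = \max\{1, 5\mu(Y)/a\}$ and $X = Y + \tau g v$. Since $|h(X) - h(\tau g v)| \leq \|Y\|$, inequality~\eqref{eq:rankone} gives
\begin{align*}
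\sigma(X) \geq \tfrac25 \tau a - \mu(Y) \geq \tau a/5.
\end{align*}
On $[0,1]$ the density of $\tau g$ is at least $\phi(1)/\tau$. By Markov's inequality,
\begin{align*}
Q\big(h(X), 4w/p\big) \geq \frac{\phi(1)}{\tau} \int_0^1 \P\{|h(Y + sv) - m| \leq 2w/p\}\, ds \geq \frac{\phi(1)}{2\tau}.
\end{align*}
Now~\eqref{eq:cover} yields $Q(h(X), \varepsilon\,\sigma(X)) \geq c\min\{1/\tau, \varepsilon ap/w\}$.
\end{proof}

The first proposition takes for $V$ a multiple of an independent copy of $Y$. It accounts for the term $\sqrt\varepsilon$ in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:generic}
Let $Y \in \G$ and $\delta = \sigma(Y)/\mu(Y)$. Then $\nu(U) \leq 3\delta$, and for all $\varepsilon \in (0,1]$,
\begin{align*}
\omega_U(\varepsilon) \geq c\min\big\{\sqrt\varepsilon,\ \varepsilon/\sqrt\delta\big\}.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
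Let $Y'$ be an independent copy of $Y$, $m = \E h(Y)$, and $\mu = \mu(Y)$. By homogeneity, $h(Y + tY')$ has the law of $\sqrt{1 + t^2}\, h(Y)$. Hence
\begin{align}\label{eq:copy}
\big(\E(h(Y + tY') - m)^2\big)^{1/2} \leq (\delta + t^2/2)\,\mu, \quad t \in \R.
\end{align}
Put $\theta = \sqrt{\varepsilon \vee \delta} \leq 1$ and $V = \theta Y'$. Since $\E\|Y\|^4 \leq C\mu^4$, the Paley--Zygmund inequality gives $\P\{\|V\| \geq \theta\mu/2\} \geq c$. By~\eqref{eq:copy}, Lemma~\ref{lem:spike} applies with $a = \theta\mu/2$ and $w = 2\theta^2\mu$. It gives $\omega_U(\varepsilon) \geq c\min\{\theta, \varepsilon/\theta\} = c\varepsilon/\theta$.

For fixed $y$, the vector $X^y = Y + \sqrt\delta\, g y$ has $\bar\sigma^2(X^y) \geq \delta\|y\|^2$. So $\nu(U)\,\delta\|y\|^2 \leq \E(h(X^y) - m)^2$. Integrating over the law of $Y'$ and using~\eqref{eq:copy}, we obtain
\begin{align*}
\nu(U)\, \delta\mu^2 \leq \delta^2\mu^2\, \E(1 + g^2/2)^2 \leq 3\delta^2\mu^2. \tag*{\qedhere}
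\end{align*}
\end{proof}

For the remaining two propositions we need three classical results. In what follows, $\xi_1, \xi_2, \ldots$ are independent uniform signs.

\begin{lemma}[\citealp{DR50}; see \citealp{MS86}, Chapter~3]\label{lem:DR}
Every $d$-dimensional normed space contains vectors $y_1, \ldots, y_{\lfloor d/2\rfloor}$ such that $\|y_i\| \geq 1/4$ for all $i$ and $\|\sum_i a_i y_i\| \leq |a|$ for all $a$.
\end{lemma}

\begin{lemma}[\citealp{AM83}; see also \citealp{T95}]\label{lem:AM}
Let $y_1, \ldots, y_k$ be vectors of norm at least one in a normed space, and let $\rho = \E\|\sum_i \xi_i y_i\|$. Then there are $n \geq c\sqrt k/\rho$ vectors $x_1, \ldots, x_n$ such that $\|a\|_\infty \leq \|\sum_i a_i x_i\| \leq C\rho\|a\|_\infty$ for all $a \in \R^n$.
\end{lemma}

Lemma~\ref{lem:AM} is usually stated for unit vectors. By the contraction principle, normalizing the $y_i$ does not increase $\rho$.

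\begin{lemma}[\citealp{T94}; Gaussian form as in \citealp{PV18}, Theorem~1.3]\label{lem:Tal}
If $f : \R^n \to \R$ is Lipschitz, then
\begin{align*}
\Var(f(G)) \leq C \sum_{i=1}^n \frac{\|\partial_i f\|_{L^2}^2}{1 + \log\big(\|\partial_i f\|_{L^2}/\|\partial_i f\|_{L^1}\big)},
\end{align*}
where the norms are taken with respect to the standard Gaussian measure.
\end{lemma}

The second proposition produces a Gaussian vector with small fluctuations and many long directions. The idea of balancing the partial derivatives by a diagonal map before applying Lemma~\ref{lem:Tal} is due to \citet{PV18}, who use the Borsuk--Ulam theorem. We use a fixed point that keeps half of the diagonal entries large, and then extract the long directions.

\begin{proposition}\label{prop:balance}
Let $n \geq 2$, and suppose that $x_1, \ldots, x_n \in \R^d$ satisfy $\|a\|_\infty \leq \|\sum_i a_i x_i\| \leq B\|a\|_\infty$ for all $a \in \R^n$, where $B^8 \leq n$. Then there are an injective linear map $T : \R^n \to \R^d$ and $N \geq n/(4B^2)$ orthonormal vectors $z_1, \ldots, z_N \in \R^n$ such that
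\begin{align*}
\sigma^2(TG) \leq \frac{C}{\log n} \qquad \text{and} \qquad \|Tz_j\| \geq 1 \quad \text{for all } j \leq N.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
The function $H(a) = h(\sum_i a_i x_i)$ is $B$-Lipschitz with respect to $\|\cdot\|_\infty$. Hence $\sum_i |\partial_i H| \leq B$ almost everywhere. Put $\eta = 2B/n$. For $\lambda$ in the cube $[\eta/(\eta + B), 1]^n$ define
\begin{align*}
\beta_i(\lambda) = \E\big|(\partial_i H)(\lambda_1 G_1, \ldots, \lambda_n G_n)\big|, \qquad \text{so that} \qquad \sum_i \beta_i(\lambda) \leq B.
\end{align*}
Each $\beta_i$ is continuous, being the integral of a fixed bounded function against a density that depends continuously on $\lambda$ in $L^1$. The map $\lambda \mapsto (\eta/(\eta + \beta_i(\lambda)))_{i \leq n}$ sends the cube into itself. By Brouwer's theorem it has a fixed point $\lambda$.

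Let $Aa = \sum_i \lambda_i a_i x_i$ and $f = h \circ A$. The map $A$ is injective, and
\begin{align}\label{eq:balanced}
\|\partial_i f\|_{L^1} = \lambda_i\beta_i(\lambda) \leq \eta \quad \text{for all } i, \qquad \sum_i |\partial_i f| \leq B \quad \text{a.e.}
\end{align}
Put $L^2 = \E|\nabla f(G)|^2$. In Lemma~\ref{lem:Tal}, the terms with $\|\partial_i f\|_{L^2} \geq n^{1/4}\eta$ have denominator at least $\frac14 \log n$. The other terms add up to at most $n^{3/2}\eta^2 = 4B^2/\sqrt n \leq 4n^{-1/4}$. Therefore
\begin{align*}
\sigma^2(AG) \leq C (L \vee 1)^2/\log n.
\end{align*}
It remains to find $N \geq n/(4B^2)$ orthonormal vectors with $\|Az_j\| \geq (L \vee 1)/2$, since we can then take $T = 2A/(L \vee 1)$.

Suppose that $L \leq 1$. At least $n/2$ indices satisfy $\beta_i(\lambda) \leq \eta$. For these, $\lambda_i \geq 1/2$, and the coordinate vector $e_i$ has $\|Ae_i\| = \lambda_i\|x_i\| \geq 1/2$.

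Suppose that $L > 1$. The symmetric matrix $\Gamma = \E[\nabla f(G) \nabla f(G)^\top]$ has trace $L^2$. By~\eqref{eq:balanced}, its absolute row sums, and hence its eigenvalues, are at most $B\eta = 2B^2/n$. Assume that $z_1, \ldots, z_k$ have been chosen, where $0 \leq k < n/(4B^2)$, and let $P$ be the orthogonal projection onto their orthogonal complement. Then
\begin{align*}
\E|P\nabla f(G)|^2 \geq L^2 - 2kB^2/n \geq L^2/2.
\end{align*}
So there is a point $a$ at which $f$ is differentiable and $|P\nabla f(a)| \geq L/2$. Put $z_{k+1} = P\nabla f(a)/|P\nabla f(a)|$. Since $f(a + tz) - f(a) \leq t\|Az\|$ for all $z$ and $t > 0$,
\begin{align*}
\|Az_{k+1}\| \geq \langle \nabla f(a), z_{k+1}\rangle = |P\nabla f(a)| \geq L/2.
\end{align*}
This completes the induction.
\end{proof}

The third proposition supplies the undetectable shift. Its case distinction follows \citet{AM83} and \citet{PV18}. The computation of the likelihood ratio is the second moment method from sparse signal detection \citep{I97}.

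\begin{proposition}\label{prop:dichotomy}
Let $U$ be an index set of dimension $d$ and $\kappa = \kappa(U)$. At least one of the following holds.
\begin{enumerate}
\item[(A)] There is $Y \in \G$ with $\sigma(Y) \leq C\kappa^{-2}\mu(Y)$.
\item[(B)] There are $Y \in \G$ with $\sigma(Y) = 1$ and an independent random vector $V$, taking finitely many values, such that $\P\{\|V\| \geq c\kappa\} \geq c$. Moreover, for every $|s| \leq 1$, the law of $Y + sV$ has a density $\ell_s$ with respect to the law of $Y$, and
\begin{align*}
\E(\ell_s(Y) - 1)^2 \leq \kappa^{-4}.
\end{align*}
In particular, $\E\,\ell_s(Y)^2 \leq 2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:dichotomy}]
If $d$ is bounded by an absolute constant, then so is $\kappa$, and (A) holds for every $Y \in \G$. We may therefore assume that $d$ is sufficiently large.

Take the vectors $y_i$ from Lemma~\ref{lem:DR} and put $Y_0 = \sum_i G_i y_i$. Then $\sigma(Y_0) \leq \bar\sigma(Y_0) \leq 1$. If $\mu(Y_0) \geq d^{1/20}$, then (A) holds because $\kappa^2 \leq d^{1/50}(\log d)^2$.

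Otherwise, Jensen's inequality gives $\E\|\sum_i \xi_i y_i\| \leq \sqrt{\pi/2}\, \E\|Y_0\| \leq Cd^{1/20}$. Applied to the vectors $4y_i$, Lemma~\ref{lem:AM} yields $x_1, \ldots, x_n$ as in Proposition~\ref{prop:balance}, with
\begin{align*}
n \geq cd^{9/20}, \qquad B \leq Cd^{1/20}.
\end{align*}
Indeed, $B^8 \leq n$ for large $d$. We obtain an injective map $T$ with $w := \sigma(TG) \leq C/\sqrt{\log d}$, and $N \geq cd^{7/20}$ orthonormal vectors $z_j$ with $\|Tz_j\| \geq 1$.

Let $q = \lfloor d^{1/12}\rfloor$, so that $q^4 \leq N$ for large $d$. Divide $\{1, \ldots, q^4\}$ into $q$ blocks of size $q^3$. Draw $I_j$ uniformly from the $j$th block, with all indices, signs, and $G$ independent. Define
\begin{align*}
W = \sum_{j=1}^q \xi_j z_{I_j}, \qquad Y = \frac{TG}{w}, \qquad V = \frac{\sqrt{\log q}}{w}\, TW.
\end{align*}
Then $\sigma(Y) = 1$.

We first bound the likelihood ratio. Let $|s| \leq 1$ and $t = s\sqrt{\log q}$. With respect to the law of $G$, the vector $G + tW$ has density $x \mapsto \E\exp(t\langle x, W\rangle - t^2 q/2)$. Since $T$ is injective, $\ell_s(Y)$ is the value of this density at $G$. With $W'$ an independent copy of $W$,
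\begin{align*}
\E\,\ell_s(Y)^2 = \E e^{t^2\langle W, W'\rangle} = \Big(1 + \frac{\cosh(t^2) - 1}{q^3}\Big)^q \leq (1 + q^{-2})^q \leq 1 + \frac2q.
\end{align*}
As $\kappa^4 \leq d^{1/25}(\log d)^4$, we have $2/q \leq \kappa^{-4}$ for large $d$.

It remains to bound $\|V\|$ from below. Condition on $I = (I_1, \ldots, I_q)$ and put $\rho_I = \E[\|TW\| \mid I]$. We claim that $\rho_I \geq cD(U)$. This is clear if $\rho_I \geq r$, since $D(U) \leq r$. If $\rho_I < r$, apply Lemma~\ref{lem:AM} to $Tz_{I_1}, \ldots, Tz_{I_q}$. It produces at least $c\sqrt q/r$ vectors, and this exceeds $r$ for large $d$ because $r^2 \leq d^{1/50}$. Any $r$ of them satisfy~\eqref{eq:D} with $D = C\rho_I$, which proves the claim.

Kahane's inequality gives $\E[\|TW\|^2 \mid I] \leq C\rho_I^2$. By the Paley--Zygmund inequality, $\P\{\|TW\| \geq \rho_I/2 \mid I\} \geq c$. Since $\sqrt{\log q}/w \geq c\log d$, we conclude that $\P\{\|V\| \geq cD(U)\log d\} \geq c$. Thus (B) holds.
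\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:dichotomy}. In case (A), Proposition~\ref{prop:generic} with $\delta \leq C\kappa^{-2}$ gives the bound on $\omega_U(\varepsilon)$.

In case (B), put $m = \E h(Y)$. By the Cauchy--Schwarz inequality, for $s \in [0,1]$,
\begin{align*}
\E|h(Y + sV) - m| = \E\big[|h(Y) - m|\, \ell_s(Y)\big] \leq \sqrt2.
\end{align*}
Lemma~\ref{lem:spike} therefore gives
\begin{align*}
\omega_U(\varepsilon) \geq c\min\{1,\ \kappa/\mu(Y),\ \varepsilon\kappa\}.
\end{align*}
If $\varepsilon \leq 1/\mu(Y)$, the right side equals $c\min\{1, \varepsilon\kappa\}$, which is at least $c\min\{\sqrt\varepsilon, \varepsilon\kappa\}$. If $\varepsilon > 1/\mu(Y) = \sigma(Y)/\mu(Y)$, then Proposition~\ref{prop:generic} gives $\omega_U(\varepsilon) \geq c\sqrt\varepsilon$.

The bound on $R(U)$ follows by taking $\varepsilon = \kappa^{-2}$.
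\end{proof}

\end{document}
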